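# A quasi-Newton method with nearly optimal deterministic complexity for nonconvex optimization with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $m$ possibly nonconvex functions of $n$ variables with $L$-Lipschitz Hessians, one of which can decrease by at most $\Delta$ from the starting point. We ask how many evaluations of the functions and their Jacobian are needed to find an $\varepsilon$-Pareto critical point at which no objective is worse than at the start. Let $N=\sqrt L\,\Delta\,\varepsilon^{-3/2}$. We give a quasi-Newton descent method that needs $O(n+\sqrt n\,N)$ evaluations, for every $m$. Its rate is Q-superlinear when it converges to a point where all Hessians are positive definite. Our main result is a nearly matching lower bound. For any fixed $\gamma>0$, if $n$ is large and $N$ is polynomially bounded in $n$, every deterministic method needs $n^{-\gamma}(n+\sqrt n\,N)$ evaluations on some problem with at most $n$ objectives. Neither result assumes a bound on the size of the Hessians.

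**Keywords:** multiobjective optimization, Pareto criticality, quasi-Newton methods, nonconvex optimization, oracle complexity, lower bounds

**AMS subject classifications:** 65K05, 68Q25, 90C26, 90C29, 90C53

## 1 Introduction

A descent method for multiobjective optimization improves several functions at once, until it reaches a point where no common descent direction is left. Such a point is called *Pareto critical*. The steepest descent method of Fliege and Svaiter [10] and the Newton method of [9] are the basic examples. Quasi-Newton methods [16, 18, 19, 20] keep one Hessian approximation for each objective and build it from gradient differences. Their purpose is to come close to the speed of second-order methods while using only first derivatives.

For strongly convex problems this purpose is achieved asymptotically: Prudente and Souza [18] proved that a BFGS method with Wolfe line searches converges globally and superlinearly. Their method is also well defined on nonconvex problems and performs well on them in experiments. A later modification [19] always has a Pareto critical limit point when the level set is bounded and the gradients are Lipschitz. Neither paper bounds the work needed on a nonconvex problem. This raises two questions. How much can secant approximations gain in that setting? Could some other use of first derivatives gain more?

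The known upper bounds are as follows. Steepest descent reaches an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations when the gradients are Lipschitz [11]. With Lipschitz Hessians, regularized second-order methods need $O(\varepsilon^{-3/2})$ iterations [2, 12]. Gonçalves, Gonçalves, and Melo [12] also allow finite-difference Hessians. With exact gradients, the best of their bounds is $O(mn\varepsilon^{-3/2})$ gradient evaluations, that is, $O(n\varepsilon^{-3/2})$ Jacobians.

For one objective, the dependence on $n$ has been reduced several times. The factor $n$ of [4] became $\sqrt n$ through the reuse of old Hessians [7, 8]. Adil, Bullins, Sidford, and Zhang [1] then obtained $n^{1/3}$, up to logarithms and for small $\varepsilon$. A quasi-Newton method with complexity $O(n^{1/4}\varepsilon^{-13/8})$ is given in [13]. The lower bound $\Omega(\varepsilon^{-3/2})$ of [3] holds in high dimension even when Hessians are available, so it does not measure the cost of doing without them.

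We determine this cost for problems with many objectives. Let $L$ be a Lipschitz constant of the Hessians, let $\Delta$ bound the possible decrease of one objective, and put $N=\sqrt L\,\Delta\,\varepsilon^{-3/2}$. The task is to find an $\varepsilon$-critical point at which no objective is larger than at the starting point.

- A quasi-Newton method with two Jacobian evaluations per iteration needs $O(n+\sqrt n\,N)$ evaluations, independently of $m$ (Theorem 4.1).
- For fixed $\gamma,D>0$, large $n$, and $N\le n^D$, every deterministic method needs $n^{-\gamma}(n+\sqrt n\,N)$ evaluations on some problem with $m\le n$ (Theorem 6.1).

The second statement is the main contribution. It applies to methods that use function values, evaluate at arbitrary points, and perform unlimited computation between evaluations. It shows that the exponent $1/2$ of $n$ cannot be reduced, so the scalar bound of [1] has no deterministic extension that is uniform in $m$. The hard problems have many objectives and very large Hessians. The theorem does not show that the factor $\sqrt n$ is needed for a fixed number of objectives, or for randomized methods.

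The algorithm combines existing ideas: Powell's symmetric Broyden update with extra steps in unexplored directions [17], cubic regularization [15] with an inexact subproblem as in [12], and the amortization of Hessian information over $n$ iterations [7, 8]. The lower bound uses the resisting oracles of [3, 14]. It also uses the fact, familiar from compressed sensing [5], that a subspace of small codimension nearly contains a coordinate vector. Its new ingredients are a nested counter encoded in one unknown quadratic function, a way of chaining many such counters in little extra dimension, and a reduction to unconstrained multiobjective problems.

Section 2 fixes the setting. Section 3 states the algorithm and shows that it is well defined. Sections 4 and 5 treat its global and local behavior. Section 6 proves the lower bound, and section 7 closes the paper.

## 2 Preliminaries

**Notation.** $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and higher derivatives. Inequalities between vectors are componentwise. The coordinate vectors are $e_1,e_2,\dots$, and $JF$ is the Jacobian of $F$. For $s\ne0$, we write $P(s):=I_n-ss^T/\|s\|^2$.

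We consider the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m),\tag{1}$$
with a given starting point $x^0$.

**Assumption 2.1.** (i) Each $F_j$ is twice continuously differentiable, and $\nabla^2F_j$ is $L$-Lipschitz continuous on $\mathbb R^n$. (ii) For at least one index $j$, we have $F_j(x^0)-\inf F_j\le\Delta$.

Part (i) gives the usual estimates [15]
$$\Big|F_j(x+d)-F_j(x)-\nabla F_j(x)^Td-\tfrac12d^T\nabla^2F_j(x)d\Big|\le\tfrac L6\|d\|^3,\tag{2}$$
$$\|\nabla F_j(x+d)-\nabla F_j(x)-\nabla^2F_j(x)d\|\le\tfrac L2\|d\|^2.\tag{3}$$

The steepest descent direction $d_{SD}(x)$ is the negative of the element of least norm in the convex hull of $\nabla F_1(x),\dots,\nabla F_m(x)$. It vanishes exactly at the Pareto critical points [10].

**Definition 2.1.** A point $x$ is an *$\varepsilon$-solution* of (1) if $F(x)\le F(x^0)$ and $\|d_{SD}(x)\|\le\varepsilon$.

Every descent method maintains the first condition. Without it, one could discard all objectives but one.

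A *call* at $x$ returns $F(x)$ and $JF(x)$. A *deterministic method* is any rule that assigns the point of the next call to each finite list of previous answers. The rule may depend on $n,m,x^0,L,\Delta,\varepsilon$. We count the calls until one is made at an $\varepsilon$-solution. The quantity
$$N:=\sqrt L\,\Delta\,\varepsilon^{-3/2}$$
is unchanged when $x$ and $F$ are multiplied by positive constants and $L,\Delta,\varepsilon$ are transformed accordingly.

For a symmetric matrix $B$ and $s\neq0$, the Powell symmetric Broyden update [17] is
$$\mathrm{PSB}(B,s,y):=B+\frac{(y-Bs)s^T+s(y-Bs)^T}{\|s\|^2}-\frac{s^T(y-Bs)}{\|s\|^4}\,ss^T.$$
The following property is standard; see [6].

**Lemma 2.1.** *Suppose that Assumption 2.1(i) holds. Let $y=\nabla F_j(x+s)-\nabla F_j(x)$ and $x'\in\{x,x+s\}$. Then*
$$\mathrm{PSB}(B,s,y)-\nabla^2F_j(x')=P(s)\big(B-\nabla^2F_j(x)\big)P(s)+Z,\qquad\|Z\|\le L\|s\|.$$

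**Proof.** The matrix $G=\int_0^1\nabla^2F_j(x+ts)\,dt$ is symmetric and satisfies $Gs=y$. Expanding the update gives $\mathrm{PSB}(B,s,y)-G=P(s)(B-G)P(s)$. Both $\nabla^2F_j(x)$ and $\nabla^2F_j(x')$ are within $L\|s\|/2$ of $G$. $\square$

## 3 Algorithm

Each iteration updates the matrices twice: along an auxiliary direction shared by all objectives, and along the step. The models are regularized in proportion to the length of the last $2n$ steps.

---

**Algorith 1. A regularized PSB method**

Let $x^0\in\mathbb R^n$, $\varepsilon\ge0$, $M_0>0$, and $h>0$ be given. Obtain $B_j^0$ from the zero matrix by the PSB updates with the pairs $\big(he_i,\nabla F_j(x^0+he_i)-\nabla F_j(x^0)\big)$, $i=1,\dots,n$. Set $r_i:=h$ for $-n\le i<0$ and $r_i:=0$ for $i<-n$. Initialize $M\leftarrow M_0$, $\Pi\leftarrow0$, and $k\leftarrow0$.

**Step 1.** *Stopping criterion.* If $\|d_{SD}(x^k)\|\le\varepsilon$, then STOP.

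**Step 2.** *Trial step.* Put $\rho_k:=2\sum_{i=k-2n}^{k-1}r_i$ and
$$Q_j(d):=\nabla F_j(x^k)^Td+\tfrac12d^TB_j^kd+M(\rho_k+\|d\|)\|d\|^2.$$
Find $d\in\mathbb R^n$ and $\lambda\ge0$ with $\sum_j\lambda_j=1$ such that
$$\max_jQ_j(d)\le0,\qquad\Big\|\sum_j\lambda_j\nabla Q_j(d)\Big\|\le M(\rho_k+\|d\|)\|d\|.\tag{4}$$

**Step 3.** *Acceptance test.* Check whether
$$F_j(x^k+d)\le F_j(x^k)-\tfrac12M(\rho_k+\|d\|)\|d\|^2,\quad\forall j=1,\dots,m,\tag{5}$$
$$\|d_{SD}(x^k+d)\|\le5M(\rho_k+\|d\|)\|d\|.\tag{6}$$
If either fails, double $M$ and return to Step 2. Otherwise set $s_k:=d$, $r_k:=\|d\|$, and $x^{k+1}:=x^k+s_k$.

**Step 4.** *Secant updates.* If $\Pi=0$, set $\Pi\leftarrow I_n$. Choose $v_k$ in the range of $\Pi$ with $\|v_k\|=r_k$. For each $j$, define
$$\bar B_j:=\mathrm{PSB}\big(B_j^k,v_k,\nabla F_j(x^k+v_k)-\nabla F_j(x^k)\big),$$
$$B_j^{k+1}:=\mathrm{PSB}\big(\bar B_j,s_k,\nabla F_j(x^{k+1})-\nabla F_j(x^k)\big).$$
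Set $\Pi\leftarrow P(s_k)P(v_k)\Pi$ and $k\leftarrow k+1$, and go to Step 1.

---

**Remark 3.1.** (i) The algorithm needs neither $L$ nor $\Delta$. (ii) It makes $n+1$ initial calls, two calls per iteration, and one more call each time $M$ is doubled. (iii) The matrices $B_j^k$ may be indefinite, but (4) asks only for an approximately critical point of the models.

**Lemma 3.1.** *Suppose that Assumption 2.1(i) holds. Then $\|B_j^k-\nabla^2F_j(x^k)\|\le L\rho_k$ for all $j$ and every iteration $k$ that is reached.*

**Proof.** Let $E^k=B_j^k-\nabla^2F_j(x^k)$ and $W_k=P(s_k)P(v_k)$. Two applications of Lemma 2.1 give
$$E^{k+1}=W_kE^kW_k^T+Z_k,\qquad\|Z_k\|\le2Lr_k,\qquad\|W_k\|\le1.$$
Since $P(v_k)$ annihilates a nonzero vector in the range of $\Pi$, each iteration lowers the rank of $\Pi$. The iterations therefore split into consecutive cycles of length at most $n$, and the product of the $W_i$ over a cycle is zero. The initial updates form such a cycle if we number them $-n,\dots,-1$.

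The indices from $\max\{-n,k-2n\}$ to $k-1$ contain a complete cycle. Unrolling the recursion over these indices removes the initial error. The remaining terms have total norm at most $L\rho_k$. $\square$

Let $\bar M:=M_0$ if $M_0\ge L$, and $\bar M:=2L$ otherwise.

**Theorem 3.2.** *Suppose that Assumption 2.1(i) holds. Then Algorithm 1 is well defined, and $M\le\bar M$ throughout.*

**Proof.** At Step 2, the origin is not Pareto critical for $(Q_1,\dots,Q_m)$, so $d=0$ does not satisfy (4). Apply steepest descent to these coercive models, starting from the origin. Its iterates are bounded, satisfy $\max_jQ_j\le0$, and stay away from the origin after the first step. Their limit points are critical [10]. Hence (4) is met after finitely many steps, none of which requires a call.

It remains to show that Step 3 accepts whenever $M\ge L$. Let $r=\|d\|$. By (2), (4), and Lemma 3.1,
$$F_j(x^k+d)-F_j(x^k)\le-M(\rho_k+r)r^2+\tfrac12L\rho_kr^2+\tfrac16Lr^3,$$
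which implies (5). The regularization term has gradient $M(2\rho_k+3r)d$. Thus (3), (4), and Lemma 3.1 give
$$\Big\|\sum_j\lambda_j\nabla F_j(x^k+d)\Big\|\le M(\rho_k+r)r+M(2\rho_k+3r)r+L\rho_kr+\tfrac12Lr^2,$$
which implies (6). $\square$

## 4 Global Convergence

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\varepsilon>0$. Then Algorithm 1 stops at an $\varepsilon$-solution after at most*
$$1+5\sqrt{n\bar M/\varepsilon}\,\big(10\Delta/\varepsilon+nh\big)$$
*iterations. In particular, if $M_0=L$ and $h\le\sqrt{\varepsilon/(nL)}$, it makes at most $100\sqrt n\,N+11n+3$ calls.*

**Proof.** By (5), $F(x^k)\le F(x^0)$ for all $k$. Suppose that $\|d_{SD}(x^k)\|>\varepsilon$ for $k=1,\dots,K$. For $k<K$, condition (6) gives $5M(\rho_k+r_k)r_k>\varepsilon$, where $M$ is the accepted value. By (5), every objective then decreases by at least $\varepsilon r_k/10$. Therefore
$$S:=\sum_{k=0}^{K-1}r_k\le10\Delta/\varepsilon.$$
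Each $r_i$ appears in at most $2n$ of the sums $\rho_k$, so $\sum_{k=0}^{K-1}(\rho_k+r_k)\le5n(S+nh)$. The Cauchy–Schwarz inequality yields
$$K\sqrt{\frac{\varepsilon}{5\bar M}}\le\sum_{k=0}^{K-1}\sqrt{(\rho_k+r_k)r_k}\le\sqrt{5n}\,(S+nh).$$
This proves the first bound. The second follows from Remark 3.1(ii), since $M$ is never doubled when $M_0=L$. $\square$

**Corollary 4.2.** *Suppose that Assumption 2.1 holds, $\varepsilon=0$, and Algorithm 1 does not stop. Then $r_k$, $\rho_k$, and $d_{SD}(x^k)$ tend to zero.*

**Proof.** By (5), $\sum_{k\ge0}r_k^3\le2\Delta/M_0$. Hence $r_k\to0$ and $\rho_k\to0$. Now apply (6). $\square$

## 5 Superlinear Local Convergence

The regularization vanishes in the limit, so the method retains the local rate obtained for BFGS in [18].

**Theorem 5.1.** *In the setting of Corollary 4.2, suppose that $x^k\to x^*$ and that every $\nabla^2F_j(x^*)$ is positive definite. Then the convergence is Q-superlinear.*

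**Proof.** We first repeat the argument of [18, Lemma 4.4(i)]. Near $x^*$, all objectives are strongly convex with some modulus $a>0$. Write $d_{SD}(x^k)=-\sum_j\lambda_j\nabla F_j(x^k)$ with convex weights $\lambda_j$. Since $F(x^*)\le F(x^k)$, for large $k$ we have
$$0\ge\sum_j\lambda_j\big(F_j(x^*)-F_j(x^k)\big)\ge-\|d_{SD}(x^k)\|\,\|x^k-x^*\|+\tfrac a2\|x^k-x^*\|^2.$$
Using this at $x^{k+1}$, together with (6), we obtain
$$\|x^{k+1}-x^*\|\le\frac{10\bar M}a(\rho_k+r_k)\big(\|x^k-x^*\|+\|x^{k+1}-x^*\|\big).$$
The conclusion follows because $\rho_k+r_k\to0$. $\square$

## 6 A Nearly Matching Lower Bound

**Theorem 6.1.** *For every $\gamma>0$ and $D>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $L,\Delta,\varepsilon>0$ satisfy $N\le n^D$. Then there are $m\le n$ and $x^0\in\mathbb R^n$ such that every deterministic method needs at least*
$$n^{-\gamma}\big(n+\sqrt n\,N\big)$$
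*calls to find an $\varepsilon$-solution of some problem $F\in C^\infty(\mathbb R^n,\mathbb R^m)$ satisfying Assumption 2.1.*

The proof first builds scalar problems of the form
$$\min_{x\in X}\ \Psi(x)+f(Y(x)).$$
Here the polytope $X$, the polynomial $\Psi$, and the polynomial map $Y$ are known to the method, and only $f$ is unknown.

Sections 6.2 and 6.3 construct a quadratic $f$, with a cutoff, that takes nearly $n$ calls to resolve. In suitable units, it produces a decrease of about $n$ within a region of radius about $n$, and the tolerance is about $1$. Section 6.4 chains $K$ such problems, switching from one to the next over a distance of about $n$. Then $L\approx1/n$ and $\Delta\approx Kn$, so $N\approx K\sqrt n$, while about $Kn\approx\sqrt n\,N$ calls are needed. Section 6.5 encodes the known data by quadratic terms in the objectives. These terms do not affect $L$.

### 6.1 Hard families

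Fix an integer $H\ge2$. Throughout this section, $b$ is a large integer and $\kappa\ge0$ is an integer. We write $U\lesssim V$ if $U\le CV$ for a constant $C$ that depends only on $H$ and $\kappa$.

Fix a $C^\infty$ function $\Gamma:\mathbb R\to[0,1]$ with $\Gamma=1$ on $]-\infty,0]$, $\Gamma=0$ on $[1,\infty[$, and $\Gamma'<0$ on $]0,1[$. Put
$$c_0:=\min_{[2/65,\,64/65]}|\Gamma'|,\qquad\varepsilon_0:=\min\{1/4,\ c_0/20\}.$$
For $x\in X$, let $\operatorname{res}(\Phi,x)$ be the distance from $-\nabla\Phi(x)$ to the normal cone of $X$ at $x$. It bounds from above the rate at which $\Phi$ decreases along any feasible unit direction.

**Definition 6.1.** Let $R:=b^\kappa(13b)^{H-1}$. A *hard family of order $\kappa$* consists of a compact polytope $X$ with nonempty interior, a polynomial $\Psi$, a polynomial map $Y$, and a set $\mathcal H$ of pairs $(f,\varphi)$. The functions $f$ and $\varphi\ge0$ are $C^\infty$ on the target space of $Y$, and the following conditions hold uniformly over $\mathcal H$.

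- **(H1)** The dimensions of $x$ and $Y(x)$, the number of inequalities defining $X$, and the number of multiplications needed to evaluate $\Psi$ and $Y$ are $\lesssim b^{H+35}$. Affine operations are not counted.
- **(H2)** On $X$, we have $|\Psi|+|f\circ Y|+\varphi\circ Y\lesssim b^4R$ and $\|JY\|\lesssim b^3$. On the whole target space, $\varphi-f\lesssim b^4R$ and
$$\|\nabla^kf\|+\|\nabla^k\varphi\|\lesssim b^{11-H}(R/b)^{3-k},\qquad k=0,1,2,3.$$
- **(H3)** If $s\in[0,1]$, $x\in X$, and $\operatorname{res}\big(\Psi+(f-s\varphi)\circ Y,x\big)\le\varepsilon_0$, then $\varphi(Y(x))\ge R/2$.
- **(H4)** For every deterministic method that receives the value and gradient of $f$ at each query point, there is $(f,\varphi)\in\mathcal H$ such that $\varphi$ vanishes at its first $b^{H+\kappa}$ query points.

The function $\varphi$ acts as a flag: it is positive at every nearly stationary point, but a point where it is positive is hard to find. The parameter $s$ allows the flag to drive a further stage.

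### 6.2 A nested counter

Let $R_l:=(13b)^{l-1}$ and $\nu:=b^{H+23}$. For each level $l=1,\dots,H$ and each digit $i=1,\dots,b$, take a *clock* and a *register*,
$$\tau_{l,i}\in[0,1],\qquad p_{l,i}\in\Big\{p\in\mathbb R^\nu\ \Big|\ p\ge0,\ \textstyle\sum_jp_j\le1\Big\}.$$
The vector $x$ collects the scaled variables $R_l\tau_{l,i}$ and $R_lp_{l,i}$, and $X$ is the resulting polytope. Gradients are taken with respect to $x$ unless stated otherwise.

A *node* of level $l$ is a word $(i_H,\dots,i_l)$ of digits. If $l>1$, its children are obtained by appending one digit. Number the nodes $1,\dots,T$ in postorder: list the subtrees of the children in increasing order of the digit, and then the node itself. The trees rooted at level $H$ are also listed in increasing order. We have $b^H\le T\le2b^H$.

For a node $k=(i_H,\dots,i_l)$, write $l(k)=l$, $\tau_k=\tau_{l,i_l}$, and $p_k=p_{l,i_l}$. Many nodes share the same clock and register. Define
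$$\pi_{l,i}:=\tau_{l,1}\cdots\tau_{l,i-1}(1-\tau_{l,i}),\qquad\bar\omega_k:=\prod_{j>l}\pi_{j,i_j},$$
$$\omega_k:=\bar\omega_k\,\pi_{l,i_l},\qquad\alpha_k:=\bar\omega_k(1+20\tau_k).$$
Thus $\bar\omega_k$ is the weight $\omega$ of the parent of $k$, and it equals $1$ at level $H$. These functions are affine in each clock and nonnegative on $X$. Over one level, the $\omega_k$ sum to at most $1$ and the $\bar\omega_k$ sum to at most $b$.

Given unit vectors $u_1,\dots,u_T\in\mathbb R^\nu$, put $y_0:=1$ and $y_k:=u_k^Tp_k$. For $s\in[0,1]$, define
$$\Phi_{u,s}(x):=\sum_{k=1}^TR_{l(k)}\big[10\bar\omega_k\tau_k-\alpha_ky_k^2-\omega_ky_{k-1}y_k\big]-sR_Hy_T^2.\tag{7}$$
When $y_{k-1}$ reaches $1$, it pushes $y_k$ up. This releases the clock $\tau_k$, which hands the lower registers over to the next sibling. The following lemma shows that no stationary point, stable or not, occurs before the end of this process.

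**Lemma 6.2.** *Suppose that each $u_k$ is a coordinate vector. If $x\in X$ and $\operatorname{res}(\Phi_{u,s},x)\le1/2$, then $y_T=1$.*

**Proof.** All the $y_k$ lie in $[0,1]$. Consider a node $k$ of level $l$ with $\bar\omega_k=1$. Any other node $k'$ sharing its clock and register has a different parent, so $\bar\omega_{k'}=0$. We derive three implications.

Let $Z$ be the sum of all terms of (7) of level below $l$ and of the terms $-R_l\omega_jy_{j-1}y_j$ of level $l$. On $X$,
$$|Z|\le(11b+1)\sum_{j<l}R_j+R_l\le2R_l.$$
Since $Z$ is affine in $\tau_k\in[0,1]$, we have $|\partial Z/\partial\tau_k|\le4R_l$. Consequently,
$$\Big|R_l^{-1}\frac{\partial\Phi_{u,s}}{\partial\tau_k}-(10-20y_k^2)\Big|\le4.$$
The bound on the residual now gives
$$\tau_k>0\ \Rightarrow\ y_k\ge\tfrac12,\qquad\qquad y_k=1\ \Rightarrow\ \tau_k=1.\tag{8}$$

Next, move $p_k$ along the feasible direction $u_k-p_k$. This direction has norm at most $\sqrt2\,(1-y_k)$ and increases $y_k$ at the rate $1-y_k$. It may also change $y_{k'}$ for nodes $k'$ sharing the register. However, every term containing such a $y_{k'}$ has weight zero. Indeed, $k'+1$ is the parent of $k'$ or a descendant of that parent, so $\omega_{k'+1}\le\bar\omega_{k'}=0$. The derivative of (7) with respect to $y_k$ is at most $-R_l(2y_k+\omega_ky_{k-1})$. Since $1/\sqrt2>1/2$, it follows that
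$$2y_k+\omega_ky_{k-1}\ge1\ \Rightarrow\ y_k=1.\tag{9}$$

Call $k$ *ready* if $\bar\omega_k=1$, the clocks of its earlier siblings equal $1$, and $y_j=1$ for the index $j$ immediately preceding its subtree. We claim that every ready node has $y_k=\tau_k=1$. By (8), it suffices to prove $y_k=1$, which we do by induction on the level.

If $\tau_k>0$, use (8) and (9). If $\tau_k=0$, then $\omega_k=1$, and by (9) it is enough to show $y_{k-1}=1$. At level $1$ this is part of being ready. At a higher level, the first child of $k$ is ready, and the induction hypothesis makes each subsequent child ready. The last child is $k-1$, so $y_{k-1}=1$. This proves the claim.

The first node of level $H$ is ready. Applying the claim to the nodes of that level in turn gives $y_T=1$. $\square$

### 6.3 Encoding the counter in one quadratic function

In (7), the unknown quadratic terms have coefficients that change quickly with $x$. We move this dependence into the known map $Y$, by attaching nearly orthogonal labels to the nodes.

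**Lemma 6.3.** *For all sufficiently large $b$, there is a hard family of order $0$.*

**Proof.** Here $R=R_H$, and $X$ is as in section 6.2. Let $\eta:=b^{-5}$. Fix unit vectors $\zeta_1,\dots,\zeta_T\in\mathbb R^{b^{11}}$ with $|\zeta_j^T\zeta_k|\le\eta$ for $j\ne k$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail this condition with probability at most $2T^2e^{-b/2}<1$.

*Construction.* A point $z$ of the target space has blocks $P_{l,i}\in\mathbb R^\nu$ and $U_{l,i},V_{l,i}\in\mathbb R^{\nu\times b^{11}}$. Its norm is the Euclidean norm of all its entries. Define $Y(x)$ by
$$P_{l,i}=R_lp_{l,i},\qquad U_{l,i}=R_lp_{l,i}\sum_{l(k)=l}\alpha_k\zeta_k^T,\qquad V_{l,i}=R_lp_{l,i}\sum_{l(k)=l}\omega_k\zeta_k^T.$$
Let $z_l$ collect the blocks of level $l$, and put $\|z\|_*^2:=\sum_l\|z_l\|^2/R_l$.

Call $u=(u_1,\dots,u_T)$ *admissible* if its vectors are orthonormal and each is within $\eta$ of a coordinate vector. Let $P_k,U_k,V_k$ be the blocks belonging to the register of node $k$. Define the linear forms
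$$y_k:=\frac{u_k^TP_k}{R_{l(k)}},\qquad y_k':=\frac{u_k^TU_k\zeta_k}{R_{l(k)}},\qquad y_k'':=\frac{u_k^TV_k\zeta_k}{R_{l(k)}},$$
and keep $y_0=1$. The $3T$ numerators are orthonormal linear forms in $z$. Put
$$g(z):=-\sum_kR_{l(k)}\big(y_ky_k'+y_{k-1}y_k''\big),\qquad\chi(z):=\Gamma\Big(\frac{\|z\|^2}{(b^3R)^2}-1\Big).$$
The family $\mathcal H$ consists of the pairs
$$f:=\chi\cdot\big(g+7b\|z\|_*^2\big),\qquad\varphi:=\chi\cdot Ry_T^2$$
for admissible $u$, and the known polynomial is
$$\Psi:=10\sum_kR_{l(k)}\bar\omega_k\tau_k-7b\|Y\|_*^2.$$

*Conditions (H1) and (H2).* The map $Y$ has $\lesssim b\cdot\nu\cdot b^{11}=b^{H+35}$ components, and the weights take $\lesssim bT$ multiplications. This gives (H1).

A partial derivative of a weight is a difference of two of its values. Hence, with gradients taken in the unscaled clocks, each level satisfies
$$\sum_{l(k)=l}(\alpha_k+\omega_k)\lesssim b,\qquad\sum_{l(k)=l}\big(\|\nabla\alpha_k\|+\|\nabla\omega_k\|\big)\lesssim b^2.\tag{10}$$
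The blocks of level $l$ depend only on variables of level at least $l$. Thus $\|JY\|\lesssim b^3$ on $X$, and $\|z_l\|^2\lesssim b^3R_l^2$ on $Y(X)$. In particular, $\chi=1$ near $Y(X)$ for large $b$.

For $k>1$ we have $l(k-1)\ge l(k)-1$, so $R_{l(k)}\le13bR_{l(k-1)}$. Bounding each product by half the sum of squares, and using Bessel's inequality, gives
$$|g|+Ry_T^2\le\tfrac12+7b\|z\|_*^2\qquad(b\ge3).$$
This proves $\varphi-f\le1/2$ and the bounds on values in (H2).

The polynomials $g+7b\|z\|_*^2$ and $Ry_T^2$ vanish at the origin, have gradients of norm at most $1$ there, and have Hessians of norm $\lesssim b$. Therefore the derivatives of $f$ and $\varphi$ of order $k\le3$ are
$$\lesssim b\,(b^3R)^{2-k}\le b^{10}R^{-1}(R/b)^{3-k}\le b^{11-H}(R/b)^{3-k}.$$

*Condition (H3).* Near $X$, the function $\Psi+(f-s\varphi)\circ Y$ equals (7) with $\alpha_k$ and $\omega_k$ replaced by
$$\tilde\alpha_k=\sum_{l(j)=l(k)}(\zeta_j^T\zeta_k)\,\alpha_j,\qquad\tilde\omega_k=\sum_{l(j)=l(k)}(\zeta_j^T\zeta_k)\,\omega_j.$$
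Let $\bar u_k$ be the coordinate vector near $u_k$. We compare this function with $\Phi_{\bar u,s}$.

Consider the terms of level $l$, divide them by $R_l$, and differentiate in the unscaled variables. These terms involve only variables of level at least $l-1$. Restoring the factor $R_l$ and returning to $x$ therefore multiplies a gradient bound by at most $13b$.

First replace $\tilde\alpha_k,\tilde\omega_k$ by $\alpha_k,\omega_k$. By (10), each coefficient and its gradient change by $\lesssim b^2\eta$. The unscaled gradients of $y_1,\dots,y_T$ are orthonormal, and
$$\sum_{k\ge1}y_k^2\le\sum_{l,i}\|p_{l,i}\|^2\le Hb.$$
So the gradient of the sum changes by $\lesssim b^3\eta$.

Next replace $u$ by $\bar u$. Each $y_k$ and its gradient change by at most $\eta$. By (10), the gradient of the sum changes by $\lesssim b^2\eta$. The last term of (7) contributes $\lesssim\eta$.

Altogether, the two gradients with respect to $x$ differ by $\lesssim b^4\eta=1/b$ on $X$. For large $b$, the hypothesis of (H3) thus implies $\operatorname{res}(\Phi_{\bar u,s},x)\le1/2$. Lemma 6.2 gives $\bar u_T^Tp_T=1$, and hence $\varphi(Y(x))\ge(1-\eta)^2R\ge R/2$.

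*Condition (H4).* We choose $u_k$ when the $k$th query is made, for $k\le T$. Let $\mathcal V\subset\mathbb R^\nu$ be spanned by $u_1,\dots,u_{k-1}$ and by all columns of all blocks of the first $k$ query points. Then $\dim\mathcal V\lesssim b^{H+12}$, so $\dim\mathcal V\le\nu\eta^2/4$ for large $b$.

The squared norms of the projections of $e_1,\dots,e_\nu$ onto $\mathcal V$ sum to $\dim\mathcal V$. Hence some $e_i$ has a projection of norm at most $\eta/2$. Let $u_k$ be the normalized projection of this $e_i$ onto $\mathcal V^\perp$. Then $\|u_k-e_i\|\le\eta$, so the resulting $u$ is admissible.

At the $k$th query point, $y_j=y_j'=y_j''=0$ for all $j\ge k$. In each term of $g$ with index $j>k$, both factors vanish. The value and gradient of $f$ there are thus determined by $u_1,\dots,u_k$, so the answer can be given before the later vectors are chosen. Finally, $y_T=0$ at each of the first $T\ge b^H$ query points. $\square$

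### 6.4 Chaining hard problems

Orthogonality can resist only about as many queries as there are dimensions. To go further, we place a fresh problem at a location that stays hidden until the previous flag has been raised.

**Lemma 6.4.** *For every $\kappa\ge0$ and all sufficiently large $b$, there is a hard family of order $\kappa$.*

**Proof.** Suppose that $(X,\Psi,Y,\mathcal H)$ is a hard family of order $\kappa$, with scale $R$. We construct one of order $\kappa+1$, whose scale is $bR$. Choose $A$ with $R\le A\lesssim b^4R$ such that $|f|+\varphi\le A$ on $Y(X)$ and $\varphi-f\le A$ everywhere, for all pairs in $\mathcal H$.

*Construction.* Let $W:=[-R/\sqrt b,R/\sqrt b]^b$. Choose a set $\mathcal C$ of at least $e^{b/8}$ vertices of $W$ with pairwise distances at least $R$. A greedy choice works, since at most a fraction $e^{-b/8}$ of the vertices differ from a given one in fewer than $b/4$ coordinates.

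Add variables $w=(w_1,\dots,w_b)$, with each $w_i\in\mathbb R^b$. Put $X^+:=X\times W^b$ and $Y^+(x,w):=(Y(x),w)$, and keep $\Psi$. Given $c_1,\dots,c_b\in\mathcal C$, define
$$\delta_i:=\frac{16\|w_i-c_i\|^2}{R^2},\qquad\tau_i:=\Gamma(\delta_i-1),\qquad\pi_i:=\tau_1\cdots\tau_{i-1}(1-\tau_i).$$
On $W$ we have $\delta_i\le64$. Given also $(f_1,\varphi_1),\dots,(f_b,\varphi_b)\in\mathcal H$, set
$$f^+(z,w):=\sum_{i=1}^b\pi_i\big[f_i(z)-\Gamma(\delta_i/65)\varphi_i(z)\big]-C_1A\sum_{i=1}^b\Gamma(\delta_i/3),\tag{11}$$
$$\varphi^+(z,w):=bR\,\tau_b,$$
where $C_1:=3(1+2\max|\Gamma'|)/c_0$. The new family consists of all such pairs $(f^+,\varphi^+)$.

*Conditions (H1) and (H2).* Condition (H1) and the bound on $JY^+$ are immediate. The bounds on values, including the one on $\varphi^+-f^+$, follow from $\pi_i\ge0$ and $\sum_i\pi_i\le1$.

The derivatives of order $k\le3$ of $\tau_i$, $\Gamma(\delta_i/3)$, and $\Gamma(\delta_i/65)$ are $\lesssim R^{-k}$. The $\pi_i$ are affine in each $\tau_j$. Hence any fixed partial derivative of order $k$ in the $\tau_j$ has absolute values summing over $i$ to at most $2^k$. The chain rule gives $\sum_i\|\nabla^k\pi_i\|\lesssim(b/R)^k$.

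By the product rule, the $k$th derivative of the first sum in (11) is $\lesssim b^{11-H}(R/b)^{3-k}$. The $k$th derivatives of the second sum, with its coefficient, and of $\varphi^+$ are $\lesssim b^5R^{1-k}$. This obeys the same bound because $R\ge b^{H-1}$. Replacing $R$ by $bR$ only weakens the bound, so (H2) holds.

*Condition (H3).* Let $\Phi:=\Psi+(f^+-s\varphi^+)\circ Y^+$ have residual at most $\varepsilon_0$ at $(x,w)$. We show that $\delta_i\le1$ for all $i$, which gives $\varphi^+=bR$.

Otherwise, let $i$ be the first index with $\delta_i>1$. The function $\Phi$ depends on $w_i$ only through $\delta_i$. The factor $\Gamma(\delta_i/65)$, the second sum in (11), and the term $-s\varphi^+$ all contribute nonnegatively to $\partial\Phi/\partial\delta_i$.

Suppose first that $\delta_i<2$. The first sum in (11) is affine in $\tau_i$ and bounded by $A$ in absolute value. Therefore
$$\frac{\partial\Phi}{\partial\delta_i}\ge\frac{C_1Ac_0}3-2A\max|\Gamma'|=A\ge R.$$

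Suppose now that $\delta_i\ge2$. Then $\pi_i=1$, the other $\pi_j$ vanish, and $d\tau_i/d\delta_i=0$. As a function of $x$, and up to a constant, $\Phi$ equals $\Psi+(f_i-\Gamma(\delta_i/65)\varphi_i)\circ Y$. Condition (H3) for the old family gives $\varphi_i(Y(x))\ge R/2$. Hence $\partial\Phi/\partial\delta_i\ge c_0R/130$.

Moving $w_i$ toward $c_i$ at unit speed is feasible and decreases $\delta_i$ at the rate $8\sqrt{\delta_i}/R\ge8/R$. In both cases the residual is at least $\min\{8,\,8c_0/130\}>\varepsilon_0$, a contradiction.

*Condition (H4).* Split the first $b^{H+\kappa+1}$ queries into $b$ consecutive rounds of equal length. At the start of round $i$, the data $(f_j,\varphi_j,c_j)$ have been fixed for $j<i$. During this round, answer with the value and gradient of
$$\sum_{j<i}\Big(\pi_j\big[f_j-\Gamma(\delta_j/65)\varphi_j\big]-C_1A\,\Gamma(\delta_j/3)\Big)+\tau_1\cdots\tau_{i-1}\,f_i.\tag{12}$$
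Each answer requires one query to $f_i$, so the round defines a deterministic method for $f_i$. By (H4) for the old family, we can choose $(f_i,\varphi_i)$ so that $\varphi_i$ vanishes at all queries of the round. Its gradient vanishes there too, because $\varphi_i\ge0$.

At the end of the round, choose $c_i\in\mathcal C$ so that $\delta_i>3$ at every query made so far. This is possible for large $b$: each query excludes at most one element of $\mathcal C$, and $b^{H+\kappa+1}<e^{b/8}$.

After all choices have been made, every query of round $i$ satisfies $\delta_j>3$ for all $j\ge i$. Near such a point, (11) and (12) differ only by a smooth multiple of $\varphi_i$. All the answers were therefore correct for $f^+$. Since $\delta_b>3$ at every query, $\varphi^+$ vanishes at all of them. $\square$

### 6.5 Reduction to a multiobjective problem

**Lemma 6.5.** *Let $\kappa\ge0$ and let $b$ be sufficiently large. There are $n_1,m\le b^{H+36}$, a starting point in $\mathbb R^{n_1}$, and constants $L_1,\Delta_1,\varepsilon_1>0$ with*
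$$\sqrt{L_1}\,\Delta_1\,\varepsilon_1^{-3/2}\le b^{H/2+\kappa+14}$$
*for which the following holds. Every deterministic method needs more than $b^{H+\kappa}$ calls to find an $\varepsilon_1$-solution of some $F\in C^\infty(\mathbb R^{n_1},\mathbb R^m)$ satisfying Assumption 2.1 with $L_1$ and $\Delta_1$.*

**Proof.** Take a hard family of order $\kappa$, and write $X=\{x\mid\sigma_i(x)\ge0\ \ \forall i\}$ with nonconstant affine functions $\sigma_1,\sigma_2,\dots$. Choose $1\le A\lesssim b^4R$ such that $|\Psi|+|f\circ Y|\le A$ on $X$ and $f\ge-A$ everywhere. Put
$$\Lambda:=2+\max_X\|JY\|,\qquad\varepsilon_1:=\frac{\varepsilon_0}{4\Lambda},\qquad\Delta_1:=3A+2.$$
We choose three parameters $\mu,\theta,G$, in this order. By (H2), the derivatives of $f$ and $\varphi$ are bounded uniformly over $\mathcal H$. All limits below are therefore uniform, and the parameters do not depend on $(f,\varphi)$.

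*Removing the inequalities.* On the interior of $X$, let
$$\Phi_\mu:=\Psi+f\circ Y+\mu^2\sum_i1/\sigma_i.$$
We claim that, for small $\mu>0$,
$$\|\nabla\Phi_\mu(x)\|\le\varepsilon_0/2\quad\Longrightarrow\quad\varphi(Y(x))\ge R/4.\tag{13}$$
Let $I=\{i\mid\sigma_i(x)\le\sqrt\mu\}$. There are finitely many index sets and $X$ is compact. Hence, as $\mu\to0$, the point $x$ is within $o(1)$ of a point $\hat x\in X$ at which all constraints in $I$ are active.

The gradients of the barrier terms with $i\in I$ lie in the normal cone at $\hat x$. The other barrier terms have gradients of size $O(\mu)$. Thus $\operatorname{res}(\Psi+f\circ Y,\hat x)\le\varepsilon_0/2+o(1)$, and (H3) with $s=0$ proves (13). Fix an interior point $x^\circ$ of $X$, and take $\mu$ so small that the barrier is also at most $1$ at $x^\circ$.

*Quadratic equations.* Fix a computation of $\Psi$ and $Y$ as in (H1), and introduce a variable $a_k$ for its $k$th multiplication. Its defining equation is $a_k=\ell_k\ell_k'$, where $\ell_k$ and $\ell_k'$ are affine in $x,a_1,\dots,a_{k-1}$. The outputs are affine functions $\hat\Psi(x,a)$ and $\hat Y(x,a)$. Add the equations
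$$z=\hat Y(x,a),\qquad t_0^2=\hat\Psi(x,a)+A+1,\qquad v_i^2=\sigma_i(x),\qquad v_it_i=\mu.$$
Write the whole system as $q(\xi)=0$, where $\xi=(x,z,a,v,t)$ and $t=(t_0,t_1,\dots)$. Each component of $q$ has degree at most two. Let $\mathcal M$ be the solution set, and define
$$F_0(\xi):=\|t\|^2+f(z).$$
On $\mathcal M$, the point $x$ is interior to $X$, $z=Y(x)$, and $F_0(\xi)=\Phi_\mu(x)+A+1$.

The Jacobian of $q$ with respect to $(a,z,t_0,v,t_1,t_2,\dots)$ is triangular. Its diagonal entries are $1$, $2t_0$, $2v_i$, or $v_i$, and none of these vanishes on $\mathcal M$. Hence, near $\mathcal M$, there is a continuous matrix function $S(\xi)$ whose $x$-block is the identity and which satisfies $Jq(\xi)S(\xi)=0$. On $\mathcal M$, its $z$-block is $JY(x)$, and
$$S(\xi)^T\nabla F_0(\xi)=\nabla\Phi_\mu(x).\tag{14}$$

For $G>0$, consider the sets
$$\mathcal K_G:=\{\xi\mid\|t\|^2+G\|q(\xi)\|_\infty\le\Delta_1\}.$$
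On $\mathcal K_G$ we have $\sigma_i(x)\ge-\Delta_1/G$ for all $i$. This bounds $x$, and then all the other variables. The sets $\mathcal K_G$ are therefore compact. As $G\to\infty$, they decrease to $\mathcal K:=\{\xi\in\mathcal M\mid\|t\|^2\le\Delta_1\}$.

We now take $(x,z,\theta a,\theta v,\theta t)$ as Euclidean coordinates, and express gradients and $S$ in these coordinates. Identity (14) is unaffected. Choose $\theta>0$ so small that $\|S\|\le\Lambda$ on $\mathcal K$.

*The objectives.* Take as objectives $F_0$ and, for each component $q_k$ of $q$, the two functions
$$F_0+Gq_k\qquad\text{and}\qquad F_0-Gq_k.$$
Start at a fixed point $\xi^0\in\mathcal M$ lying over $x^\circ$. By (H1), the numbers of variables and objectives are at most $b^{H+36}$ for large $b$.

We have $F_0(\xi^0)\le2A+2$ and $F_0\ge\|t\|^2-A$. So Assumption 2.1(ii) holds with $\Delta_1$. Apart from $f(z)$, every objective is a polynomial of degree at most two. So Assumption 2.1(i) holds with $L_1\lesssim b^{11-H}$. Since $R\lesssim b^{H+\kappa-1}$,
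$$\sqrt{L_1}\,\Delta_1\,\varepsilon_1^{-3/2}\lesssim b^{(11-H)/2}\cdot b^{H+\kappa+3}\cdot b^{9/2}=b^{H/2+\kappa+13}.$$

Let $\xi$ be an $\varepsilon_1$-solution. The condition $F(\xi)\le F(\xi^0)$ reads $F_0(\xi)+G\|q(\xi)\|_\infty\le F_0(\xi^0)$, which implies $\xi\in\mathcal K_G$. As $G\to\infty$, the point $\xi$ is thus within $o(1)$ of some $\bar\xi\in\mathcal K$.

Every convex combination of the gradients of the objectives has the form $\nabla F_0+Jq^T\lambda$. Multiplying by $S(\xi)^T$ gives
$$\|S(\xi)^T\nabla F_0(\xi)\|\le\varepsilon_1\|S(\xi)\|.$$
By (14), the $x$-part $\bar x$ of $\bar\xi$ satisfies $\|\nabla\Phi_\mu(\bar x)\|\le\varepsilon_0/4+o(1)$. Then (13) gives $\varphi(Y(\bar x))\ge R/4$. For $G$ large enough, we conclude that $\varphi(z)>0$ at every $\varepsilon_1$-solution.

A call to $F$ at $\xi$ can be answered with one query to $f$ at $z$. Condition (H4) completes the proof. $\square$

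**Proof of Theorem 6.1.** We distinguish two cases.

*Case 1: $N>\sqrt n$.* Fix $H\ge\max\{2,35/\gamma\}$ and let $b=\lfloor n^{1/(H+36)}\rfloor$. For large $n$, we have $b^{H+36}\le n\le b^{H+38}$, and in particular $N>b^{H/2+18}$. Let $\kappa\ge0$ be the largest integer with $b^{H/2+\kappa+14}\le N$. Since $N\le n^D$, we have $\kappa\le D(H+38)$. Only finitely many orders occur, so Lemma 6.5 applies once $n\ge n_0(\gamma,D)$.

Replacing $F$ by $\alpha F(\cdot/\beta)$ turns $(L_1,\Delta_1,\varepsilon_1)$ into $(\alpha L_1/\beta^3,\ \alpha\Delta_1,\ \alpha\varepsilon_1/\beta)$. Choose $\alpha,\beta>0$ so that the first entry is $L$ and the last is $\varepsilon$. Since $\sqrt{L_1}\Delta_1\varepsilon_1^{-3/2}\le N$, the middle entry is at most $\Delta$. Add unused variables to reach dimension $n$.

The resulting problems require more than $b^{H+\kappa}$ calls. By the maximality of $\kappa$,
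$$n+\sqrt n\,N\le2\sqrt n\,N\le2b^{H/2+19}\,b^{H/2+\kappa+15}\le b^{35}\,b^{H+\kappa}\le n^\gamma\,b^{H+\kappa}.$$

*Case 2: $N\le\sqrt n$.* A classical scalar example [14] suffices. Let $T=\lfloor n/2\rfloor$, $x^0=0$, and
$$F(x)=\frac\beta2\sum_{k=1}^T(y_k-y_{k-1})^2,\qquad y_0=\sqrt{2\Delta/\beta},\qquad y_k=u_k^Tx.$$
Choose the unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the first $k$ query points. As in Lemma 6.3, the $k$th answer depends only on $u_1,\dots,u_k$, and $y_T=0$ at the first $T$ query points.

The function $F$ satisfies Assumption 2.1. In the variables $y_1,\dots,y_T$, it is strongly convex with modulus $c_T\beta$, where $c_T>0$ depends only on $T$. Its minimizer has $y_T=y_0$. Hence $\|\nabla F\|\ge c_T\sqrt{2\Delta\beta}$ wherever $y_T=0$, and this exceeds $\varepsilon$ for large $\beta$. Finally, $T\ge2n^{1-\gamma}\ge n^{-\gamma}(n+\sqrt n\,N)$ for large $n$. $\square$

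**Remark 6.1.** (i) In Case 1, the level set $\{F\le F(\xi^0)\}$ is compact before the unused variables are added. (ii) The parameters $G$ and $1/\theta$ are very large, and so are the Hessians. Assumption 2.1 permits this, and Theorem 4.1 does not depend on their size. Better bounds may be possible if the gradients or Hessians are also assumed to be of moderate size.

## 7 Conclusions

For nonconvex multiobjective problems with Lipschitz Hessians and no restriction on the number of objectives, the deterministic first-order complexity of finding an $\varepsilon$-solution is $n+\sqrt n\,N$ up to a factor $n^{o(1)}$, provided $N$ is polynomially bounded in $n$. A quasi-Newton descent method with one matrix per objective attains this bound. It also converges Q-superlinearly when its limit has positive definite Hessians. In this range, no other deterministic use of values and first derivatives can improve on it by a power of $n$.

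Three questions remain open: whether the factor $\sqrt n$ is needed for a fixed number of objectives, whether randomization reduces it, and what the complexity is when $n$ is fixed and $\varepsilon\to0$. Our bounds count evaluations only, and we have not tested Algorithm 1 numerically.
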